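# STRUCTURE OF THE SOLUTION SET OF NONLINEAR EQUATIONS UNDER HÖLDERIAN LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a system of nonlinear equations satisfies a Hölderian local error bound of order $\gamma$. Suppose also that it is of class $C^{1/\gamma}$ if $1/\gamma$ is an integer, and of a Hölder class above $1/\gamma$ otherwise. We prove that locally, for some integer $d$, the solution set contains a $d$-dimensional manifold and is covered by finitely many $d$-dimensional Lipschitz graphs. The number of graphs and their Lipschitz constants are bounded in terms of the size of the system and the orders of the error bound and of the smoothness. Hence the solution set has integer dimension and finite measure in that dimension, and every neighbourhood of a nonisolated solution contains an arc of solutions. No analyticity or rank condition is needed, and the result extends to inclusions in closed semialgebraic sets. The smoothness threshold is sharp. For equations we also give a formula for $d$, and show that $\lfloor 1/\gamma\rfloor-1$ deflations restore the ordinary local error bound on a relatively open dense set of solutions.

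*2020 Mathematics Subject Classification.* 65H10, 90C30, 28A75, 14P10.

*Key words and phrases.* Nonlinear equations, Hölderian local error bound, nonisolated solutions, Lipschitz graphs, Łojasiewicz ideals, inexact Levenberg-Marquardt method.

## 1. Introduction

We are concerned with the solution set $X^*$ of the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuous. More generally, we treat

$$F(x)\in K, \tag{2}$$

where $K\subset\mathbb R^m$ is closed and semialgebraic. Systems of inequalities, complementarity problems and semidefinite constraints have the form (2). We write $N(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$.

When solutions are singular or nonisolated, the local theory of the Levenberg-Marquardt (LM) method rests on the following condition.

**Definition 1.1.** System (2) has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$ and $0<b<1$,

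$$\operatorname{dist}(x,X^*)\le \frac1c\operatorname{dist}(F(x),K)^\gamma,\qquad \forall x\in N(x^*,b). \tag{3}$$

For (1) with $\gamma=1$, this is the local error bound used by Yamashita and Fukushima [22] for the LM method and by Dan et al. [9] for its inexact version. Smaller orders were studied by Ahookhosh et al. [1], Wang and Fan [21] and Symoens et al. [18]. If the Jacobian is Hölderian continuous of order $v$, the convergence order obtained in [21] is at most $\gamma(1+v)$. It is therefore superlinear only when the smoothness of $F$ exceeds $1/\gamma$.

These results measure convergence by the distance to $X^*$, but they do not say what kind of set $X^*$ can be. For (1) with $\gamma=1$, Behling and Iusem [5] showed that it is a differentiable manifold. Rebjock and Boumal [16] proved a similar result for the minimizers of $C^2$ functions with the Polyak-Łojasiewicz property.

For general $\gamma$ much less is known. By Łojasiewicz's inequality, every analytic system (1) satisfies (3) for some $\gamma$, so all analytic singularities occur. Without (3), every closed set is the zero set of a $C^\infty$ function. The question is which of these two extremes governs smooth systems with an error bound.

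The closest result is due to Thom [19]; see also [20, Chapter V] and the recent paper [10]. If $F$ is $C^\infty$ and (1) satisfies (3), so that the components of $F$ generate a *Łojasiewicz ideal*, then $X^*$ is a manifold near the points of a relatively open dense subset. This does not control the size of the remaining points. For instance, it does not rule out a set consisting of a Cantor set and isolated points accumulating on it. For functions of finite vanishing order, Yomdin [23], Bär [3] and Rainer [15] bound the $(n-1)$-dimensional measure of the zero set. Such bounds do not determine its dimension.

We show that the comparison between smoothness and $1/\gamma$ seen in [21] decides the question for every $\gamma$. Assume (3). Assume also that $F$ is $C^{1/\gamma}$ if $1/\gamma$ is an integer, and is of a Hölder class above $1/\gamma$ otherwise. Our main result, Theorem 3.6, gives an integer $d$ such that, for all small $r$:

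- $X^*\cap N(x^*,r)$ contains a $d$-dimensional Lipschitz manifold;
- $X^*\cap N(x^*,r)$ is covered by a bounded number of $d$-dimensional Lipschitz graphs.

To our knowledge, even the consequence that the dimension is an integer is new for $C^\infty$ equations. By contrast, if $F$ is only $C^{k,v}$ with $k+v=1/\gamma$ and $0<v\le1$, then $X^*$ can be any closed set.

The proof compares $X^*$ with semialgebraic sets. Approximation by model sets which may change from ball to ball has been studied extensively (cf. [2]), and it allows fractals. Here one model, built from a Taylor polynomial, serves at *all* small scales around a solution, and this model changes shape only at a bounded number of scales. Counting exceptional scales is familiar from quantitative stratification [8] and from the construction of Lipschitz graphs in [14]. Our last step uses the coding argument of Jones [12].

Section 2 constructs the models. Section 3 proves the main theorem. Section 4 treats higher smoothness, deflation and the inexact LM method for (1). Section 5 shows that the results are sharp, and Section 6 contains closing remarks.

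## 2. Algebraic approximation of the solution set

The following hypotheses are used throughout.

**Assumption 2.1.** Let $x^*\in X^*$, $\gamma\in(0,1]$ and $\ell=\lfloor1/\gamma\rfloor$.

(a) The error bound (3) holds.

(b) $F$ is $C^\ell$ on a neighbourhood of $N(x^*,b)$. If $1/\gamma$ is not an integer, then $F^{(\ell)}$ is also Hölderian continuous there, of an order $v\in(0,1]$ with $\gamma(\ell+v)>1$.

Put $q=\ell$ if $1/\gamma$ is an integer. Otherwise fix a rational $q\in(1/\gamma,\ell+v)$. Let $P_x(h)$ be the Taylor polynomial of degree $\ell$ of $h\mapsto F(x+h)$. By (b), there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that

$$\|F(x+h)-P_x(h)\|\le\omega(\|h\|)\|h\|^q,\qquad x,\ x+h\in N(x^*,b). \tag{4}$$

We write $B=N(0,1)$ and $\delta_S(h)=\operatorname{dist}(h,S)$.

**Definition 2.2.** For an integer $D\ge1$, let $\mathcal A_D$ be the class of closed sets $S\subset\mathbb R^n$ with $0\in S$ for which there is a nonzero polynomial $Q$, of degree at most $D$, satisfying

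$$Q(h,\delta_S(h))=0,\qquad\forall h\in\mathbb R^n. \tag{5}$$

A closed set $X$ is *$(\varepsilon,D)$-algebraic at $x\in X$ up to scale $R$* if there is $S_x\in\mathcal A_D$ with

$$|\delta_X(x+h)-\delta_{S_x}(h)|\le\varepsilon\|h\|,\qquad \|h\|\le R. \tag{6}$$

**Lemma 2.3.** Under Assumption 2.1, there is an integer $D$, depending only on $n,m,K,\gamma,v$, with the following property. For every $\varepsilon>0$ there is $R\in(0,b/4]$ such that $X^*$ is $(\varepsilon,D)$-algebraic up to scale $R$ at every point of $X^*\cap N(x^*,b/2)$.

*Proof.* Choose $\eta>0$ with $2(2\eta)^\gamma\le c\varepsilon$, and then $R\le b/4$ with $\omega(2R)\le\eta$. For $x\in X^*\cap N(x^*,b/2)$, set

$$S_x=\{h\in\mathbb R^n:\operatorname{dist}(P_x(h),K)\le\eta\|h\|^q\}.$$

This set is closed and contains $0$.

The graphs of the functions $\delta_{S_x}$ belong to one semialgebraic family, whose parameters are $\eta$ and the coefficients of $P_x$. By the Tarski-Seidenberg theorem, each graph is described by sign conditions on a bounded number of polynomials of bounded degree. A graph has empty interior, so at each of its points one of those polynomials that are not identically zero must vanish. Their product satisfies (5). Thus $S_x\in\mathcal A_D$, with $D$ as stated.

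Let $\|h\|\le R$. If $x+h'$ is a point of $X^*$ nearest to $x+h$, then $\|h'\|\le2\|h\|$, and (4) gives $h'\in S_x$. Hence $\delta_{S_x}(h)\le\delta_{X^*}(x+h)$.

Conversely, let $h''$ be a point of $S_x$ nearest to $h$. Then $\|h''\|\le2\|h\|\le1$, and (4) gives

$$\operatorname{dist}(F(x+h''),K)\le2\eta\|h''\|^q\le2\eta\|h''\|^{1/\gamma}.$$

By (3), $\delta_{X^*}(x+h'')\le\varepsilon\|h\|$. Therefore $\delta_{X^*}(x+h)\le\delta_{S_x}(h)+\varepsilon\|h\|$. $\square$

**Lemma 2.4.** (i) The class $\mathcal A_D$ is invariant under dilations. Every sequence $S_k\in\mathcal A_D$ has a subsequence along which $\delta_{S_k}\to\delta_S$ locally uniformly, for some $S\in\mathcal A_D$.

(ii) Every $S\in\mathcal A_D$ is semialgebraic. There is $C_0=C_0(n,D)\ge1$ such that, if $\dim(S\cap B)\le j$ and $0<\theta\le1$, then $S\cap B$ is covered by at most $C_0\theta^{-j}$ balls of radius $\theta/2$.

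*Proof.* (i) Invariance follows from $\delta_{S/r}(u)=\delta_S(ru)/r$.

By the Arzelà-Ascoli theorem, a subsequence of $\delta_{S_k}$ converges locally uniformly to a $1$-Lipschitz function $f$. Let $S=f^{-1}(0)$, so that $0\in S$ and $f\le\delta_S$. For a given $h$, points of $S_k$ nearest to $h$ have a limit point in $S$ at distance $f(h)$ from $h$. Hence $f=\delta_S$. Normalizing the polynomials in (5) and passing to a further subsequence gives $S\in\mathcal A_D$.

(ii) Take a cylindrical algebraic decomposition adapted to $Q$ [4, Chapters 5 and 11]. It partitions $\mathbb R^n$ into finitely many connected semialgebraic cells. Over each open cell, the real roots of $Q(h,\cdot)$ are continuous semialgebraic functions $\xi_1(h)<\dots<\xi_k(h)$. By continuity and connectedness, $\delta_S$ equals one of them on the whole cell.

The union of the open cells is dense, so the graph of $\delta_S$ is the closure of a finite union of such root graphs. Hence $S$ is semialgebraic, and the number and degrees of the polynomials describing it are bounded in terms of $n$ and $D$.

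Finally, a semialgebraic subset of $B$ of dimension at most $j$ is covered by $Ct^{-j}$ balls of radius $t\le1$, where $C$ depends only on $n$ and on the number and degrees of these polynomials [24, Chapter 5]. $\square$

The next lemma says that a model changes shape at few scales. It is essential that the number of these scales does not depend on the tolerance $\theta$.

**Lemma 2.5.** For every $\theta\in(0,1)$ there is $A=A(n,D,\theta)>1$ with the following property. For each $S\in\mathcal A_D$ there is a set $\mathcal R$ of at most $D^2$ positive numbers such that

$$\max_B|\delta_{S/r}-\delta_{S/r'}|\le\theta \tag{7}$$

whenever $r$ and $r'$ lie in the same component of $(0,\infty)\setminus\bigcup_{\rho\in\mathcal R}[\rho/A,A\rho]$. In particular, $\delta_{S/r}$ converges uniformly on $B$ as $r\to0$.

*Proof.* Write $Q=\sum_i a_iQ_i$, where the sum runs over the nonzero homogeneous components. Here $a_i>0$, $Q_i$ has degree $i$, and $\max_{B\times[0,1]}|Q_i|=1$. Let $\mathcal R$ consist of the positive solutions $\rho$ of the equations $a_i\rho^i=a_{i'}\rho^{i'}$, $i\ne i'$.

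Let $I$ be one of the components in the statement. For $r\in I$, the ratio of any two of the numbers $a_ir^i$ lies outside $[1/A,A]$. So one of them, with an index $i$ independent of $r\in I$, exceeds all the others by a factor $A$. By (5),

$$\sum_{i'}a_{i'}r^{i'}Q_{i'}(u,\delta_{S/r}(u))=0.$$

Since $0\le\delta_{S/r}\le1$ on $B$, it follows that

$$|Q_i(u,\delta_{S/r}(u))|\le D/A,\qquad u\in B,\ r\in I. \tag{8}$$

Suppose that $\delta_{S/r}(u_0)=t_0$ and $\delta_{S/r'}(u_0)>t_0+\theta$ for some $u_0\in B$ and $r,r'\in I$. Let $u\in B\cap N(u_0,\theta/3)$. As $s$ moves from $r$ to $r'$, the continuous function $s\mapsto\delta_{S/s}(u)$ takes every value in $[t_0+\theta/3,t_0+2\theta/3]$. By (8), $|Q_i|\le D/A$ on

$$\big(B\cap N(u_0,\theta/3)\big)\times[t_0+\theta/3,\ t_0+2\theta/3].$$

This subset of $B\times[0,1]$ contains a ball of radius $\theta/6$. By compactness, the maximum modulus on such a ball of a normalized polynomial of degree at most $D$ is at least some $\mu(n,D,\theta)>0$. Taking $A>D/\mu$ gives a contradiction.

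The last assertion follows from the Cauchy criterion. $\square$

## 3. Dimension and measure of the solution set

An *$L$-Lipschitz $j$-graph* is a set $\{u+\phi(u):u\in V\}$, where $V\subset\mathbb R^n$ is a $j$-dimensional linear subspace and $\phi:V\to V^\perp$ is $L$-Lipschitz. A $0$-graph is a point. We call $x\in X$ a *manifold point of dimension $j$* if $X$ coincides with a Lipschitz $j$-graph near $x$. The orthogonal projector onto $V$ is denoted by $\Pi_V$.

Until Theorem 3.6, $X$ is an arbitrary closed set, and $D$ and $j\in\{0,\dots,n-1\}$ are fixed.

There is $C_1=C_1(n)\ge1$ such that a uniformly distributed $j$-dimensional subspace $W$ satisfies

$$\operatorname{Prob}\{\|\Pi_Wu\|\le\tau\}\le C_1\tau^j,\qquad \|u\|=1,\ \tau>0. \tag{9}$$

This is trivial for $j=0$. For $j\ge1$ it holds because $\|\Pi_Wu\|^2$ has the beta distribution with parameters $j/2$ and $(n-j)/2$. Fix $\theta=\theta(n,D)>0$ so small that

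$$20\cdot22^n(D^2+1)C_0C_1\theta<1. \tag{10}$$

For $x\in X$, call the pair $(x,r)$ *thin* if $X\cap N(x,r)$ can be covered by at most $C_0\theta^{-j}$ balls of radius $\theta r$. Otherwise call it *thick*. For a linear subspace $V$, put

$$\beta_V(x,r)=\frac1r\max_{\|h\|\le r}|\delta_X(x+h)-\delta_V(h)|.$$

This quantity is continuous in $r$. If $x,y\in X$ and $N(y,s)\subset N(x,r)$, then $\delta_V(y-x)\le r\beta_V(x,r)$, and consequently

$$\beta_V(y,s)\le\frac{2r}{s}\,\beta_V(x,r). \tag{11}$$

**Lemma 3.1.** (i) If $x\in X$, $\dim V>j$ and $\beta_V(x,r)\le\theta$, then $(x,r)$ is thick.

(ii) Let $y\in X$. If $\beta_V(z,t)\le1/4$ for all $z\in X\cap N(y,s)$ and $0<t\le2s$, then $y$ is a manifold point of dimension $\dim V$.

*Proof.* (i) Every point of $(x+V)\cap N(x,r/2)$ is within $\theta r$ of $X\cap N(x,r)$. If $(x,r)$ were thin, then $C_0\theta^{-j}$ balls of radius $2\theta r$ would cover a $(j+1)$-dimensional disc of radius $r/2$. Comparing volumes gives $4^{j+1}C_0\theta\ge1$, contrary to (10).

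(ii) Let $E=X\cap N(y,s)$. For distinct $z,z'\in E$, the hypothesis with $t=\|z'-z\|$ gives $\delta_V(z'-z)\le\|z'-z\|/4$. Hence $\|z'-z\|\le2\|\Pi_V(z'-z)\|$. By Kirszbraun's extension theorem, $E$ lies on a Lipschitz graph over $V$.

It remains to show that $\Pi_VE$ contains every $u\in V$ with $\|u-\Pi_Vy\|\le s/8$. Let $z\in E$ minimize $t=\|u-\Pi_Vz\|$. Then $t\le s/8$, so $\|z-y\|\le s/2$. If $t>0$, there is $z'\in X$ within $t/4$ of $z+(u-\Pi_Vz)$. This point belongs to $E$ and satisfies $\|u-\Pi_Vz'\|\le t/4$, which contradicts minimality. $\square$

**Lemma 3.2.** There is $\varepsilon=\varepsilon(n,D)\in(0,\theta/100]$ with the following property. Suppose that $X$ is $(\varepsilon,D)$-algebraic at $x$ up to scale $2r$, and that $(x,r)$ is thick. Then there are $y\in X$, $s>0$ and a subspace $V$ such that

$$\dim V>j,\qquad N(y,s)\subset N(x,2r),\qquad \beta_V(y,s)\le\theta/100.$$

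*Proof.* There are finitely many values of $j$, so it suffices to treat one. If the lemma fails, there are counterexamples $X_k$ with $\varepsilon_k\to0$. After translation and dilation, $x=0$ and $r=1$. By (6) and Lemma 2.4(i), we may assume that $\delta_{X_k}\to\delta_S$ uniformly on $N(0,2)$, with $S\in\mathcal A_D$.

Suppose that $\dim(S\cap B)\le j$. Cover $S\cap B$ as in Lemma 2.4(ii). Every limit point of the sets $X_k\cap B$ lies in $S\cap B$, so the concentric balls of radius $\theta$ cover $X_k\cap B$ for large $k$. This contradicts thickness.

Hence the semialgebraic set $S\cap\{\|h\|<3/2\}$ has dimension greater than $j$. By stratification [7, Chapter 9], it has a point $z$ near which $S$ is a $C^1$ submanifold of dimension greater than $j$. Let $V$ be the tangent space at $z$. For some $s<1/4$,

$$\max_{\|h\|\le s}|\delta_S(z+h)-\delta_V(h)|\le\theta s/200.$$

Choose $y_k\in X_k$ with $y_k\to z$. For large $k$, the triple $(y_k,s,V)$ has the required properties for $X_k$, a contradiction. $\square$

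From now on $\varepsilon$ is the constant of Lemma 3.2. The next lemma is the central step. It shows that thickness at a single resolution forces $X$ to contain a manifold.

**Lemma 3.3.** Suppose that $X$ is $(\varepsilon,D)$-algebraic up to scale $2r$ at every point of $X\cap N(x,2r)$. If $(x,r)$ is thick, then $N(x,2r)$ contains a manifold point of $X$ of dimension greater than $j$.

*Proof.* Suppose that it does not. We construct thick pairs $(x_k,r_k)$, starting from $(x_0,r_0)=(x,r)$, such that the balls $N(x_k,2r_k)$ are nested.

Given $(x_k,r_k)$, Lemma 3.2 provides $y_k\in X$, $s_k>0$ and $V_k$ with $\dim V_k>j$ and

$$N(y_k,s_k)\subset N(x_k,2r_k),\qquad\beta_{V_k}(y_k,s_k)\le\theta/100. \tag{12}$$

The point $y_k$ is not a manifold point of dimension $\dim V_k$. By Lemma 3.1(ii), there are $x_{k+1}\in X\cap N(y_k,s_k/16)$ and $t\le s_k/8$ with

$$\beta_{V_k}(x_{k+1},t)>1/4>\theta.$$

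On the other hand, (11) and (12) give $\beta_{V_k}(x_{k+1},s_k/8)\le16\theta/100<\theta$. By continuity, there is $r_{k+1}<s_k/8$ with

$$\beta_{V_k}(x_{k+1},r_{k+1})=\theta. \tag{13}$$

The pair $(x_{k+1},r_{k+1})$ is thick by Lemma 3.1(i). Moreover,

$$N(x_{k+1},2r_{k+1})\subset N(y_k,s_k/2),\qquad r_{k+1}\le r_k/4,$$

so the construction continues.

The balls shrink to a point $w\in X$. For every $k$ we have $N(w,s_k/2)\subset N(y_k,s_k)$ and $N(x_{k+1},r_{k+1})\subset N(w,3r_{k+1})$. Hence (11)–(13) give

$$\beta_{V_k}(w,s_k/2)\le\frac{\theta}{25},\qquad\beta_{V_k}(w,3r_{k+1})\ge\frac\theta6. \tag{14}$$

However, by (6), for every subspace $V$ and all small $t,t'$,

$$|\beta_V(w,t)-\beta_V(w,t')|\le2\varepsilon+\max_B|\delta_{S_w/t}-\delta_{S_w/t'}|.$$

By Lemma 2.5, the right-hand side tends to $2\varepsilon\le\theta/50$ as $t,t'\to0$. This contradicts (14) for large $k$. $\square$

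We now turn thinness at all scales into a covering by graphs. Let $A=A(n,D,\theta)$ be as in Lemma 2.5. Fix a finite family $\mathcal G$ of $j$-dimensional subspaces such that every orthogonal projector of rank $j$ is within $\theta$, in operator norm, of some $\Pi_W$ with $W\in\mathcal G$.

**Lemma 3.4.** Suppose that $X$ is $(\varepsilon,D)$-algebraic at $x$ up to scale $2$, and that $(x,r)$ is thin for all $r\le4$. Then there are $W_x\in\mathcal G$ and a union $\mathcal E_x$ of at most $D^2$ intervals of the form $[\rho/(2A),A\rho]$ such that, for all $y\in X$ with $0<\|y-x\|\le1$,

$$\|\Pi_{W_x}(y-x)\|\le\theta\|y-x\|\quad\Longrightarrow\quad\|y-x\|\in\mathcal E_x. \tag{15}$$

*Proof.* Apply Lemma 2.5 to $S_x$ and put $\mathcal E_x=\bigcup_{\rho\in\mathcal R}[\rho/(2A),A\rho]$. The set

$$(0,2]\setminus\bigcup_{\rho\in\mathcal R}[\rho/A,A\rho]$$

has at most $D^2+1$ components. If $r\le1$ and $r\notin\mathcal E_x$, then $[r,2r]$ lies in one of them.

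Fix a component $I$ and a number $r_I\in I$. Write $X_r=(X-x)/r$. By (6) and (7),

$$\max_B|\delta_{X_r}-\delta_{X_{r_I}}|\le\theta+2\varepsilon\le2\theta,\qquad r\in I. \tag{16}$$

Let $U_I$ be the set of unit vectors $u=(y-x)/r$, where $y\in X$, $r=\|y-x\|$ and $[r,2r]\subset I$. For such a vector and $t\in[1/2,1]$, we have $tu\in X_{r/t}$. By (16), $tu$ is within $2\theta$ of $X_{r_I}\cap N(0,2)$. Since $(x,2r_I)$ is thin, the set

$$\{tu:u\in U_I,\ 1/2\le t\le1\}$$

is covered by at most $C_0\theta^{-j}$ balls of radius $4\theta$.

Let $u_1,\dots,u_k$ be a maximal $20\theta$-separated subset of $U_I$. Consider the points $(\tfrac12+10\theta i)u_l$, where $1\le l\le k$ and $i$ is an integer with $0\le i\le1/(20\theta)$. There are at least $k/(20\theta)$ of them, and their mutual distances are at least $10\theta$. Each covering ball contains at most one, so

$$k\le20C_0\theta^{1-j}.$$

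Collect the vectors $u_l$ from all components. By (9) and (10), the probability that $\|\Pi_Wu_l\|\le22\theta$ for at least one of them is at most

$$(D^2+1)\cdot20C_0\theta^{1-j}\cdot C_1(22\theta)^j<1.$$

Thus some $W$ satisfies $\|\Pi_Wu\|>2\theta$ for all $u\in\bigcup_IU_I$. Take $W_x\in\mathcal G$ with $\|\Pi_{W_x}-\Pi_W\|\le\theta$. Then $\|\Pi_{W_x}u\|>\theta$ for all these $u$, which proves (15). $\square$

**Lemma 3.5.** There is $M_0=M_0(n,D)$ with the following property. Suppose that $X$ is $(\varepsilon,D)$-algebraic up to scale $10$ at every point of $X\cap N(0,10)$, and has no manifold point of dimension greater than $j$ in $N(0,10)$. Then $X\cap N(0,1/2)$ is covered by at most $M_0$ $(2/\theta)$-Lipschitz $j$-graphs.

*Proof.* By Lemma 3.3, every pair $(x,r)$ with $x\in X\cap N(0,1/2)$ and $r\le4$ is thin. So Lemma 3.4 applies at each such $x$. Since $\mathcal G$ is finite, it suffices to fix $W\in\mathcal G$ and to cover

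$$Y=\{x\in X\cap N(0,1/2):W_x=W\}.$$

Say that $x,y\in Y$ *conflict* if $\|\Pi_W(y-x)\|<\frac\theta2\|y-x\|$. By Kirszbraun's theorem, a set without conflicts lies on a $(2/\theta)$-Lipschitz graph over $W$. We split $Y$ into boundedly many such sets by the coding method of [12].

Fix an integer $a$ with $\sqrt n\,2^{-a}\le\theta/20$. The half-open dyadic cubes of side $2^{-k-a}$ will be called cubes of level $k$. Suppose that $x$ and $y$ conflict, and that $2^{-k-1}<\|y-x\|\le2^{-k}$. Then $k\ge0$, and the cubes of level $k$ containing $x$ and $y$ are distinct. We call these two cubes a *bad pair*.

If $x'\in Y$ lies in the cube containing $x$, then $\|x'-x\|\le\theta\|y-x\|/10$. Hence

$$\|\Pi_W(y-x')\|\le\tfrac35\theta\|y-x\|\le\theta\|y-x'\|.$$

By (15), $\mathcal E_{x'}$ meets $[2^{-k-2},2^{-k+1}]$. For a given $x'$, this happens for at most $D^2(\log_2(2A^2)+4)$ levels $k$. Also, a cube of level $k$ can be paired only with cubes within distance $2^{-k}$, whose number is bounded in terms of $n$ and $a$. Therefore each point of $Y$ lies in a cube of at most $M_1=M_1(n,D)$ bad pairs.

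There are finitely many bad pairs at each level. List all bad pairs in order of nondecreasing level. Give every point of $Y$ the empty binary word, and process the list as follows. When a pair of cubes $H,H'$ is reached, all points of $Y\cap H$ carry the same word $w$, because each cube processed earlier either contains $H$ or is disjoint from it. Likewise, all points of $Y\cap H'$ carry the same word $w'$.

- If $w$ and $w'$ have equal length, append $0$ on $Y\cap H$ and $1$ on $Y\cap H'$.
- Otherwise, suppose that $w$ is shorter and has length $i$. On $Y\cap H$, append the letter different from the $(i+1)$st letter of $w'$.

After this step the two words differ in a position that both possess. Later steps do not alter that position.

Each point receives at most $M_1$ letters, and conflicting points end with different words. The final words therefore split $Y$ into fewer than $2^{M_1+1}$ sets without conflicts. $\square$

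We can now prove the main result. Let $U$ be the open ball with centre $x^*$ and radius $b/4$.

**Theorem 3.6.** Let system (2) satisfy Assumption 2.1. There are constants $M$ and $L$, depending only on $n,m,K,\gamma,v$, and a radius $r_0>0$, depending in addition only on $b,c,\omega$, such that the following hold for all $x\in X^*\cap U$ and $0<r\le r_0$.

(i) The ball $N(x,2r)$ contains manifold points of $X^*$.

(ii) If $d$ is the largest of their dimensions, then $X^*\cap N(x,r)$ is covered by at most $M$ $L$-Lipschitz $d$-graphs.

*Proof.* Take $D$ from Lemma 2.3, then $\varepsilon$ from Lemma 3.2, and then $R$ from Lemma 2.3. Put $r_0=R/2$, $M=41^nM_0$ and $L=2/\theta$.

Let $j$ be the largest dimension of a manifold point in $N(x,2r)$, and put $j=0$ if there is none. If $j=n$, the single graph $\mathbb R^n$ suffices.

Let $j<n$. Cover $X^*\cap N(x,r)$ by at most $41^n$ balls $N(x_i,r/20)$ with centres in this set. Since

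$$N(x_i,r)\subset N(x,2r)\subset N(x^*,b/2),$$

Lemma 3.5 applies to each set $X=10(X^*-x_i)/r$. Hence $X^*\cap N(x,r)$ is covered by at most $M$ $L$-Lipschitz $j$-graphs.

If $j=0$, this set is finite. Then $x$ is isolated, so it is itself a manifold point of dimension $0$. This proves (i), and (ii) follows. $\square$

For $x\in X^*\cap U$, let $d(x)$ be the largest integer $d$ such that every neighbourhood of $x$ contains a manifold point of dimension $d$. It exists by Theorem 3.6(i), and it is upper semicontinuous in $x$. We write $\mathcal H^d$ for the $d$-dimensional Hausdorff measure.

**Corollary 1.** Under Assumption 2.1, let $x\in X^*\cap U$ and $d=d(x)$. For all sufficiently small $r$, the topological, Hausdorff and box dimensions of $X^*\cap N(x,r)$ are equal to $d$. Moreover,

$$0<\mathcal H^d(X^*\cap N(x,r))\le Cr^d,$$

and this set is covered by at most $C(r/t)^d$ balls of radius $t$, for every $t\in(0,r]$. The constant $C$ depends only on $n,m,K,\gamma,v$.

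*Proof.* For small $r$, the integer in Theorem 3.6(ii) is $d(x)$. The part of each graph in $N(x,r)$ is the image of a subset of a $d$-dimensional ball of radius $r$ under a $(1+L)$-Lipschitz map. This gives the upper bounds. A manifold point of dimension $d$ in the interior of $N(x,r)$ gives the lower bounds. $\square$

**Corollary 2.** Under Assumption 2.1, every neighbourhood of a nonisolated point of $X^*\cap U$ contains a Lipschitz arc of solutions. If $X^*\cap N(x^*,b)$ contains no arc, for instance if it is countable or totally disconnected, then $N(x,r_0)$ contains at most $M$ solutions for every $x\in X^*\cap U$.

*Proof.* A manifold point of positive dimension lies on arbitrarily short Lipschitz arcs in $X^*$. In the absence of such points, Theorem 3.6 applies with $d=0$. $\square$

**Corollary 3.** Under Assumption 2.1, let $x\in X^*\cap U$. As $r\to0$, the distance functions of $(X^*-x)/r$ converge locally uniformly to the distance function of a closed semialgebraic cone $T_x$, and $\dim T_x\le d(x)$.

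*Proof.* Put $X_r=(X^*-x)/r$. Lemmas 2.3 and 2.5 show that, for every $\varepsilon'>0$,

$$\limsup_{r,r'\to0}\ \max_B|\delta_{X_r}-\delta_{X_{r'}}|\le2\varepsilon'.$$

So $\delta_{X_r}$ converges uniformly on $B$. By scaling, it converges locally uniformly to a positively homogeneous function $f$.

Let $S_k\in\mathcal A_D$ satisfy (6) with error $1/k$ up to a scale $R_k\le1$. Then the distance functions of $kS_k/R_k$ also converge to $f$. By Lemma 2.4, $f=\delta_{T_x}$ for a semialgebraic cone $T_x\in\mathcal A_D$. The covering estimate of Corollary 1 passes to $T_x\cap N(0,1/2)$, with the radii doubled, and gives $\dim T_x\le d(x)$. $\square$

These results also apply to minimization. Let $f$ be a $C^k$ function, $k\ge1$, with set of minimizers $X^*$. Suppose that $f(x)-\min f\ge\mu\operatorname{dist}(x,X^*)^k$ near $x^*\in X^*$, for some $\mu>0$. Then Assumption 2.1 holds for $F=f-\min f$, $K=\{0\}$ and $\gamma=1/k$.

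## 4. Smoothness of the solution set and the inexact LM method

In this section $K=\{0\}$. We use the Jacobian extensions of Thom and Boardman [6]. In numerical analysis they are known as determinantal deflation; see Hauenstein and Wampler [11], and [13] for a variant without determinants.

Fix $x\in X^*\cap U$. Put $F_1=F$ and $\kappa_i=\operatorname{rank}F_i'(x)$. For $i<\ell$, let $F_{i+1}$ consist of the components of $F_i$ together with all minors of order $\kappa_i+1$ of $F_i'$.

Each $F_i$ vanishes at $x$ and is of class $C^{\ell-i+1}$. We call $(\kappa_1,\dots,\kappa_\ell)$ the *symbol* of $x$. The system $F_\ell$ results from $\ell-1$ deflations, and it depends on $x$ only through the symbol.

The next lemma combines the error bound with the usual choice of coordinates for Jacobian extensions.

**Lemma 4.1.** Under Assumption 2.1 with $K=\{0\}$, we have $\ker F_\ell'(x)\subset T_x$.

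*Proof.* The Taylor polynomial of degree $\ell-i+1$ of $F_i$ at $x$ is determined by $P_x$. So replacing $F$ by $G_1=P_x(\cdot-x)$ produces polynomial systems $G_i$ with the same ranks $\kappa_i$, and with $G_\ell'(x)=F_\ell'(x)$.

Each $G_i$ is a subsystem of $G_{i+1}$. We can therefore choose analytic coordinates $y_1,\dots,y_n$, centred at $x$, such that $y_1,\dots,y_{\kappa_i}$ are components of $G_i$ for every $i$. Let

$$Y=\{y_1=\dots=y_{\kappa_\ell}=0\}.$$

The tangent space of $Y$ at $x$ is $\ker G_\ell'(x)$. Hence $G_\ell=O(\|y\|^2)$ on $Y$.

Let $i<\ell$, let $g$ be a component of $G_i$, and let $k>\kappa_\ell$. Then

$$\frac{\partial g}{\partial y_k}=\det\frac{\partial(y_1,\dots,y_{\kappa_i},g)}{\partial(y_1,\dots,y_{\kappa_i},y_k)}.$$

By the chain rule and the Cauchy-Binet formula, this is a combination of components of $G_{i+1}$ with analytic coefficients. Consequently, if $G_{i+1}=O(\|y\|^e)$ on $Y$, then integration along $Y$ gives $G_i=O(\|y\|^{e+1})$ on $Y$. By descending induction, $G_1=O(\|y\|^{\ell+1})$ on $Y$.

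Since $\ell+1>1/\gamma$, (4) gives $\|F(z)\|=o(\|z-x\|^{1/\gamma})$ as $z\to x$ in $Y$. By (3), $\operatorname{dist}(z,X^*)=o(\|z-x\|)$. Thus the tangent space of $Y$ lies in $T_x$. $\square$

**Theorem 4.2.** Let system (1) satisfy Assumption 2.1, and let $F$ be $C^\sigma$ on $U$, where $\sigma\ge\ell$ is an integer or $\infty$. Let $x\in X^*\cap U$.

(i) Near $x$, the solutions with the same symbol as $x$ lie on a $C^{\sigma-\ell+1}$ submanifold $Z$ of dimension $n-\kappa_\ell(x)\le d(x)$.

(ii) The set $\Omega$ of points at which the symbol is locally constant on $X^*$ is relatively open and dense in $X^*\cap U$. If $x\in\Omega$, then $X^*=Z=F_\ell^{-1}(0)$ near $x$, and there is $C>0$ such that

$$\operatorname{dist}(z,X^*)\le C\|F_\ell(z)\|\qquad\text{for all } z \text{ near } x. \tag{17}$$

(iii) For all sufficiently small $r$,

$$d(x)=n-\min\{\kappa_\ell(z):z\in X^*\cap N(x,r)\}.$$

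*Proof.* (i) Choose $\kappa_\ell(x)$ components of $F_\ell$ with independent gradients at $x$, and let $Z$ be their common zero set near $x$. The system $F_\ell$ is $C^{\sigma-\ell+1}$ and vanishes at every solution with the same symbol as $x$. The bound on the dimension follows from Lemma 4.1 and Corollary 3.

(ii) The function $\kappa_1$ is lower semicontinuous and takes finitely many values. It is therefore locally constant on a relatively open dense set. On that set $F_2$ is locally a fixed system, so the argument applies to $\kappa_2$. Continuing in this way proves the first assertion.

Let $x\in\Omega$. Near $x$ we have $X^*=F_\ell^{-1}(0)\subset Z$. At each nearby solution $z$, the tangent space of $Z$ equals $\ker F_\ell'(z)$, and so it lies in $T_z$ by Lemma 4.1.

Suppose that $w\in Z\setminus X^*$ is close to $x$, and let $z$ be a solution nearest to $w$. Then $\langle w-z,u\rangle\le0$ for all $u\in T_z$. Hence $w-z$ is orthogonal to the tangent space of $Z$ at $z$. This is impossible for distinct points of the $C^1$ submanifold $Z$ which are sufficiently close to $x$. Thus $X^*=Z$ near $x$. The chosen components of $F_\ell$ form a submersion, which gives (17).

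(iii) By (i) and upper semicontinuity, $n-\kappa_\ell(z)\le d(z)\le d(x)$ for all solutions $z$ near $x$. Conversely, the manifold points of dimension $d(x)$ form a relatively open set which meets every neighbourhood of $x$. So every neighbourhood contains such a point $z$ in $\Omega$. There $n-\kappa_\ell(z)=d(x)$ by (ii). $\square$

For $\sigma=\infty$, the density of smooth points in (ii) is Thom's theorem [19]. The dimension statements in (i) and (iii) rest on Theorem 3.6. They yield an existence result: if $F_\ell'(x)$ has a $k$-dimensional kernel at one solution $x\in U$, then there are $C^{\sigma-\ell+1}$ manifolds of solutions of dimension at least $k$ arbitrarily close to $x$.

By (17), the standard analysis of the inexact LM method [9, 22] applies to the deflated system.

**Corollary 4.** Let system (1) satisfy Assumption 2.1, let $F$ be $C^{\ell+1}$ on $U$, and let $x\in\Omega$. Put $G=F_\ell$, formed with the symbol of $x$. Consider the iteration $x_{k+1}=x_k+h_k$, stopped if $G(x_k)=0$, where

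$$(J_k^TJ_k+\lambda_kI)h_k=-J_k^TG(x_k)+p_k,$$

with $J_k=G'(x_k)$, $\lambda_k=\|G(x_k)\|^2$ and $\|p_k\|\le\|G(x_k)\|^3$. From every starting point sufficiently close to $x$, it terminates at, or converges quadratically to, a solution of (1).

*Proof.* Let $\rho_k=\operatorname{dist}(x_k,X^*)$. Near $x$, the map $G$ is $C^2$, and $\|G(x_k)\|$ is comparable with $\rho_k$ by (17).

The exact LM step minimizes $\|G(x_k)+J_kh\|^2+\lambda_k\|h\|^2$. Comparison with the step to a nearest solution shows that the minimum is $O(\rho_k^4)$. So the exact step has length $O(\rho_k)$ and linearized residual $O(\rho_k^2)$.

The perturbation changes the step by at most $\|p_k\|/\lambda_k=O(\rho_k)$. It changes the linearized residual by at most $\|p_k\|/(2\sqrt{\lambda_k})=O(\rho_k^2)$. Hence $\|h_k\|=O(\rho_k)$ and, by (17), $\rho_{k+1}=O(\rho_k^2)$.

Summing the steps shows that the iterates stay near $x$ and converge to a solution $x_\infty$, with

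$$\|x_{k+1}-x_\infty\|=O(\rho_{k+1})=O(\|x_k-x_\infty\|^2).\qquad\square$$

## 5. Sharpness of the results

The first example shows that Assumption 2.1(b) is at the exact threshold.

**Example 5.1.** Let $\gamma\in(0,1]$, and write $1/\gamma=k+v$ with an integer $k\ge0$ and $v\in(0,1]$. Let $X\subset\mathbb R^n$ be any nonempty closed set.

The regularized distance $\Delta$ of [17, Chapter VI, Theorem 2] is $C^\infty$ outside $X$, is comparable with $\delta_X$, and satisfies $|\partial^\alpha\Delta|\le C_\alpha\delta_X^{1-|\alpha|}$. Put $F=\Delta^{1/\gamma}$ outside $X$ and $F=0$ on $X$. Then $X^*=X$, and (3) holds.

Outside $X$ we have $\|F^{(i)}\|\le C_i\delta_X^{k+v-i}$. So $F$ is $C^k$, and its derivatives up to order $k$ vanish on $X$. If $\|x-y\|\le\delta_X(x)/2$, the bound on $F^{(k+1)}$ gives

$$\|F^{(k)}(x)-F^{(k)}(y)\|\le C\|x-y\|^v.$$

Otherwise, both $\|F^{(k)}(x)\|$ and $\|F^{(k)}(y)\|$ are at most $C\|x-y\|^v$. Hence $F$ is $C^{k,v}$.

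For instance, when $\gamma=1/2$, a Lipschitz continuous Jacobian permits every closed solution set, while a continuously differentiable Jacobian forces the conclusions of Theorem 3.6.

The next two examples show that some finer properties of analytic sets do not carry over, even for $C^\infty$ equations.

**Example 5.2.** Let $E\subset\mathbb R$ be a Cantor set of positive measure, and let $\phi\ge0$ be a $C^\infty$ function with zero set $E$. Put

$$F(x_1,x_2)=x_2(x_2-\phi(x_1)).$$

Then

$$\operatorname{dist}(x,X^*)\le\min\{|x_2|,|x_2-\phi(x_1)|\}\le|F(x)|^{1/2}.$$

The solution set is the union of two graphs. Every neighbourhood of a point of $E\times\{0\}$ contains infinitely many loops of $X^*$. Thus the points which are not manifold points can have positive $\mathcal H^d$-measure.

**Example 5.3.** Let $\phi(t)=e^{-1/t^2}$, and define

$$F(x_1,x_2)=\big(x_2(x_2-\phi(x_1)),\ x_2\phi(x_1)\sin(1/x_1)\big)^T,$$

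extended smoothly to $x_1=0$. The solutions are the $x_1$-axis and the isolated points $(t_k,\phi(t_k))$, where $t_k=1/(k\pi)$ and $k$ is a nonzero integer.

Consider $x$ near the origin. If $|x_2-\phi(x_1)|\ge|x_2|/2$, then $\|F(x)\|\ge x_2^2/2$. Otherwise $\phi(x_1)>|x_2|/2$, and

$$\|F(x)\|\ge\tfrac14x_2^2\big(|x_2-\phi(x_1)|+|\sin(1/x_1)|\big).$$

The last factor is at least a constant multiple of the distance from $x$ to the set of isolated solutions. Since also $|x_2|\ge\operatorname{dist}(x,X^*)$, the bound (3) holds with $\gamma=1/3$.

So isolated solutions can accumulate, and the parts of $X^*$ of dimension less than $d$ need not have finite measure in their own dimension. By Corollary 2, such accumulation is possible only next to arcs of solutions.

## 6. Conclusions

Under Assumption 2.1, a Hölderian local error bound gives the solution set several of the metric properties of an algebraic set. Its local dimension is an integer and is attained on a manifold of solutions. It is covered by a bounded number of Lipschitz graphs of that dimension, and its tangent cones are semialgebraic. Just below the required smoothness, the error bound places no restriction on the closed set $X^*$.

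The constants $M$ and $L$ have not been optimized, and we do not know whether the measure bound in Corollary 1 holds with a constant of Bézout size. Corollary 4 concerns the deflated system with known ranks, near points of $\Omega$. It makes no claim about the undeflated LM method when $\gamma\le1/2$.
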